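# The exact threshold for multivariate variable selection by null-beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal variable analysis (PVA) finds the active covariates of a multivariate random-effects regression by repeated null-beamforming. Zhang and Oftadeh proved selection consistency for $J\gg n^4\log n$ responses, each measured $n$ times. We show that, with a diagonally loaded covariance estimator, $J\gg n^{2/3}$ always suffices under their regularity conditions. For Gaussian designs we then find the exact limit of selection. Let $s$ of $p\ge2n$ covariates be active, and let $\log p=o(\min\{n-s,J\})$. With Gaussian effects and noise variance $\sigma^2$, the minimax threshold for the smallest eigenvalue of the active random-effects covariance matrix is
$$\frac{2\sigma^2\big(\sqrt{\log\min\{s,n-s\}}+\sqrt{\log p}\big)}{(n-s)\sqrt J}.$$
Above it, an adaptive polynomial-time PVA is consistent, however large or correlated the effects are, and even if $J\ll s$ and $s/n\to1$. Below it, the worst-case error probability of every method tends to one.

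**MSC2020 subject classifications:** Primary 62J05, 62C20; secondary 62H12.

**Keywords and phrases:** Multivariate random-effects regression, principal variable analysis, null-beamforming, selection consistency, sharp threshold.

## 1. Introduction

Drug screens, sensor arrays and multi-trait genetic studies record many responses that depend on one unknown set of covariates. Such data can be described by the multivariate random-effects regression model
$$\mathbf y_j=\mathbf X\boldsymbol\beta_j+\boldsymbol\varepsilon_j,\qquad 1\le j\le J,$$
where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is $n\times p$. The coefficient vectors have mean $\mu$ and covariance matrix $\Sigma$. The errors are centred, have covariance matrix $\Lambda$, and are independent of the coefficients. Covariate $k$ is active if $\Sigma_{kk}>0$. We write $\nu_0$ for the set of active covariates, $s$ for its size and $\Sigma_0$ for the corresponding block of $\Sigma$. The task is to recover $\nu_0$, with $\mu$ unrestricted.

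Zhang and Oftadeh [26] introduced PVA for this task. It ranks covariates by the signal-to-noise ratio (SNR) of a linear filter that nulls the covariates already chosen. Their main result (Theorem 3.2 and Corollary 3.1 there) says that the nulled SNR diverges at active covariates and has a finite limit elsewhere, so that selection is consistent. It assumes $J\gg n^4\log n$. They note that $J\gg m_n^2\log n$ is enough if the response covariance matrix has only $m_n\ge n$ non-zero entries.

Other work on joint sparsity leaves three issues open. First, the best signal level is understood mainly in sequence models, which correspond to orthogonal designs [3, 13]. Selection boundaries of the shape $\sqrt{\log s}+\sqrt{\log p}$ for chi-square statistics come from that setting [4, 10]. In regression, the group LASSO has a sharp sample-size threshold [18], but its selection guarantee in [15] needs mean squared coefficients of order $\sigma^2/n$ however large $J$ is. The polynomial-time selector of [17] treats one response and $n\gtrsim s\log(p/s)$. Secondly, the information-theoretic limit in [11] fixes $s$ and $J$, while the bounds in [9, 12, 23] assume uncorrelated effects and do not identify exact constants. Finally, subspace methods [1, 6, 14] allow $s$ close to $n$, but they need noiseless data or an accurate estimate of the signal subspace.

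This paper makes three contributions. First, for fixed designs, we obtain the SNR separation and selection consistency of [26] under weaker conditions. The requirement on $J$ drops to at most $J\gg n^{2/3}$, and to $J\to\infty$ in the well-conditioned case. Secondly, for Gaussian designs, we construct a PVA that controls false selections in finite samples, and we give a sufficient condition for exact recovery with arbitrary effect and error distributions. Finally, our main theorem determines the minimax threshold in the Gaussian model, including its constant, whenever $\log p=o(\min\{n-s,J\})$. To our knowledge, this threshold was not known even for exhaustive search.

Section 2 describes the procedures, Section 3 states the results and Section 4 concludes. Appendix A lists standard inequalities, and Appendix B contains the proofs. We write $\ell=\log p$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric $m\times m$ matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_m(M)$ and traceless part $M^\circ=M-m^{-1}\mathrm{tr}(M)I$. The symbol $\lesssim$ hides a constant factor. Limits are taken as $n\to\infty$.

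## 2. Methodology

In matrix form the model is $\mathbf Y=\mathbf XB+E$. Put $H=I_J-J^{-1}\mathbf 1\mathbf 1^T$, $\bar B=BH$ and $\bar E=EH$. The rows of $\bar B$ outside $\nu_0$ vanish, so $\mathbf YH$ does not involve the non-active covariates. The sample covariance matrix is $\hat{\mathrm C}=\mathbf YH\mathbf Y^T/J$. For a set $\nu$ of covariates, $\mathbf X_\nu$ and $\bar B_\nu$ denote the corresponding columns and rows.

### 2.1. Nulled signal-to-noise ratio

For a set $\omega$ of covariates, let the $m$ columns of $U$ be an orthonormal basis of $\mathrm{span}(\mathbf X_\omega)^\perp$, and put $\tilde{\mathbf x}_k=U^T\mathbf x_k$. Take the diagonally loaded matrix $V=\hat{\mathrm C}+\theta I$ with $\theta>0$, a classical device in array processing [5]. The filter minimizing $\mathbf w^TV\mathbf w$ subject to $\mathbf w^T\mathbf x_k=1$ and $\mathbf w^T\mathbf X_\omega=0$ is proportional to $U(U^TVU)^{-1}\tilde{\mathbf x}_k$. Following [26], its nulled SNR is
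$$\widehat{\mathrm{SNR}}_{k|\omega}=\frac{\mathbf w^TV\mathbf w}{\theta\,\mathbf w^T\mathbf w}.$$

### 2.2. Clipping the response covariance matrix

Near the threshold, a weak covariate must be detected from the bulk of the spectrum, where a few strong directions can mask it. We therefore use a second regularization. Let $W=U^T\mathbf YH\mathbf Y^TU$. For each integer $j$ with $0\le j\le\ell^2$ and $j<m/2$, define two matrices:

- $W^{[j]}$ is obtained by moving every eigenvalue of $W$ to the nearest point of $[\lambda_{m-j}(W),\lambda_{j+1}(W)]$.
- $\Pi^{[j]}$ is the projection onto $j+1$ leading eigenvectors of $W$, as in MUSIC [22].

Let $\mathcal F_\omega$ consist of the traceless parts of these matrices. It has at most $n_F=2(\ell^2+1)$ members. Put
$$q_F(y)=2\|F\|_F\sqrt y+2\|F\|y,$$
$$\mathcal A_\omega(y)=\{k\notin\omega:\ \tilde{\mathbf x}_k^TF\tilde{\mathbf x}_k>q_F(y)\text{ for some }F\in\mathcal F_\omega\}.$$
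The score $\tilde{\mathbf x}_k^TF\tilde{\mathbf x}_k$ is the centred output power of the null-beamformer $U\tilde{\mathbf x}_k$ after regularization. It does not depend on the basis $U$.

### 2.3. Principal variable analysis

The *loaded PVA* starts from $\omega=\emptyset$ and adds a maximizer of $\widehat{\mathrm{SNR}}_{k|\omega}$ for as long as the maximum exceeds 2. A related greedy beamformer appears in [20].

The *clipped PVA* adds covariates in batches, as in stagewise matching pursuit [8]. Given $\alpha\in(0,1)$, set
$$y_0=\log(2n_Fpn/\alpha),\qquad y_i=\log\{2n_Fp\,i(i+1)/\alpha\},\quad i\ge1.$$

*Initialization:* Set $\omega=\emptyset$ and $i=1$.

*Nulling:* Compute $\mathcal F_\omega$ and the scores.

*Forward selection and stopping:* If $\mathcal A_\omega(y_0)$ is non-empty, add it to $\omega$. Otherwise add $\mathcal A_\omega(y_i)$ and increase $i$ by one. Stop if nothing was added or $|\omega|\ge n$. If not, return to the nulling step.

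The *two-pass PVA* runs the clipped PVA on the first $J_1=\lceil J/\ell+\sqrt{J\ell}\,\rceil$ responses. It then runs it on the other responses, starting from the set just found and from $i=1$. The two blocks are centred separately, and both passes use $\alpha=1/\ell$.

We denote the output of each procedure by $\hat\nu$. The last two use no knowledge of $s$, $\mu$, $\Sigma$ or $\Lambda$. They need $O(n)$ eigendecompositions and $O(n^2J+n^3p)$ further arithmetic operations.

## 3. Theory

We begin with fixed designs, under the following conditions.

**(C1).** $\mathbf X$ is deterministic with $\|\mathbf x_k\|^2=n$. For constants $c>0$ and $\alpha_0,\alpha_1\ge0$, and all $k\notin\nu_0$,
$$\lambda_{\min}(\mathbf X_{\nu_0}^T\mathbf X_{\nu_0})\ge cn^{1-\alpha_0},\quad \mathrm{dist}^2(\mathbf x_k,\mathrm{span}\,\mathbf X_{\nu_0})\ge cn^{1-\alpha_0},\quad \lambda_{\min}(\Sigma_0)\ge cn^{-\alpha_1}.$$

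**(C2).** In some order, the $\mathbf y_j$ are strictly stationary with covariance matrix $\mathrm C=\mathbf X\Sigma\mathbf X^T+\Lambda$ and strong mixing coefficients $a(k)$. For some $\eta_0>1$, both $\max_i\mathbb E|y_{i1}|^{4\eta_0}$ and $\sum_ka(k)^{1-1/\eta_0}$ are bounded.

**Remark 3.1.** *The theory in [26] takes $\Lambda=\sigma^2I$. Their Conditions (C2) and (C3), with the eigenvalue assumption of their Theorem B.2, imply our (C1) with $6\alpha_0+5\alpha_1\le1$. Their (C0), (C5) and (C6) imply our (C2). We need neither their (C4), nor exponential tails, nor exponential mixing.*

**Theorem 3.1.** *Assume (C1) and (C2). Suppose that $\|\Lambda\|+n/\sqrt J=o(\theta)$ and $\theta=o(n^{1-2\alpha_0-\alpha_1})$. Then:*

*(i) Uniformly over $\omega\subseteq\nu_0$ and $k\notin\nu_0$, $\widehat{\mathrm{SNR}}_{k|\omega}=1+o_p(1)$.*

*(ii) With probability tending to one, for all $\omega\subseteq\nu_0$ and $k\in\nu_0\setminus\omega$,*
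$$\widehat{\mathrm{SNR}}_{k|\omega}\ge c^2n^{1-\alpha_0-\alpha_1}/(2\theta)\to\infty.$$

*Consequently, the loaded PVA satisfies $P(\hat\nu=\nu_0)\to1$.*

Under the conditions of [26], such a $\theta$ exists as soon as $J\gg n^{4\alpha_0+2\alpha_1}$. This exponent is at most $2/3$. If $\alpha_0=\alpha_1=0$, then $J$ may diverge arbitrarily slowly.

We next turn to random designs, where the best possible condition can be found.

**(C3).** The entries of $\mathbf X$ are independent $N(0,1)$ variables, independent of $(B,E)$. Moreover, $1\le s<n\le p/2$ and $\ell=o(n-s)$.

Let $P_0$ be the projection onto the row space of $\bar B$. We measure the noise by
$$A=(\bar E\bar E^T)^\circ,\qquad \psi=\|A\|_F/n,\qquad \psi_\infty=(\|A\|+\|\bar EP_0\|^2)/n.$$
For non-empty $\nu\subseteq\nu_0$ we always write $t=|\nu|$ and $m=n-s+t$. We measure the signal in $\nu$ by
$$\tau_K(\nu)=\sum_{i>Kt\ell/m}\lambda_i(\bar B_\nu\bar B_\nu^T),$$
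which is its energy outside a few leading directions.

**Theorem 3.2.** *Under (C3), the clipped PVA has the following properties, whatever the distribution of $(B,E)$.*

*(i) For every $n$, $P(\hat\nu\subseteq\nu_0)\ge1-\alpha$.*

*(ii) Let $\alpha=1/\ell$, fix $\epsilon>0$, and let $K_0\to\infty$ and $t_0\ge0$ be deterministic sequences. Suppose that, with probability tending to one, every $\nu\subseteq\nu_0$ with $t>t_0$ satisfies*
$$\frac mt\,\tau_{K_0}(\nu)>(2+\epsilon)\psi\big(\sqrt{\log s}+\sqrt\ell\big)+K_0\psi_\infty\ell.\tag{3.1}$$
*Then $P(\hat\nu\subseteq\nu_0,\ |\nu_0\setminus\hat\nu|\le t_0)\to1$. In particular, $t_0=0$ gives selection consistency.*

Condition (3.1) becomes explicit for the following class of dependent, non-Gaussian responses.

**(C4).** $B_{\nu_0}=\mu_{\nu_0}\mathbf 1^T+\Sigma_0^{1/2}Z\Phi^{1/2}$ and $E=\sigma Z'\Psi^{1/2}$. The matrices $Z,Z'$ are independent, and each has i.i.d. entries with mean zero, variance one and bounded sub-Gaussian norm. The $J\times J$ correlation matrices $\Phi,\Psi$ have bounded spectral norms, and $\ell=o(J)$.

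**Corollary 3.1.** *Under (C3) and (C4), the clipped PVA with $\alpha=1/\ell$ is selection consistent if, for a fixed $\epsilon>0$,*
$$\lambda_{\min}(\Sigma_0)\ge(2+\epsilon)\frac{\sigma^2\|\Psi\|_F(\sqrt{\log s}+\sqrt{\log p})}{(n-s)J}.$$

For the main result, let the vectors $\boldsymbol\beta_j\sim N(\mu,\Sigma)$ and $\boldsymbol\varepsilon_j\sim N(0,\sigma^2I)$ be mutually independent, with $\sigma>0$. Let $\Theta(s,\gamma)$ contain all $(\mu,\Sigma)$ with $|\nu_0|=s$ and $\lambda_{\min}(\Sigma_0)\ge\gamma$. Define
$$s_*=\min\{s,n-s\},\qquad \gamma^*=\frac{2\sigma^2(\sqrt{\log s_*}+\sqrt{\log p})}{(n-s)\sqrt J}.$$

**Theorem 3.3.** *In this Gaussian model, assume (C3) and $\ell=o(J)$, and fix $\epsilon\in(0,1)$.*

*(i) If $\gamma\ge(1+\epsilon)\gamma^*$, the two-pass PVA satisfies $\sup_{\Theta(s,\gamma)}P(\hat\nu\ne\nu_0)\to0$.*

*(ii) If $\gamma\le(1-\epsilon)\gamma^*$, then $\inf_{\tilde\nu}\sup_{\Theta(s,\gamma)}P(\tilde\nu\ne\nu_0)\to1$. The infimum covers all selectors, including those that know $s$, $\gamma$ and $\sigma$.*

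The form of $\gamma^*$ reflects the hardest configuration, in which a minority of weak covariates lies among very strong ones. Nulling the strong ones leaves about $n-s$ dimensions. A weak group much larger than $n-s$ would free further dimensions and be easier to find. This is why $s_*$ replaces the $s$ of sequence models.

For example, take $s=n/2$, $p=n^2$ and $\gamma=\sigma^2n^{-5/4}$. The critical number of responses is then asymptotic to $16(1+\sqrt2)^2\sqrt n\log n$, far fewer than the number of active covariates. If $\Sigma_0=\gamma I$, the signal $\mathbf X\Sigma\mathbf X^T$ has spectral norm of order $\sigma^2\sqrt{\ell/J}$. This is negligible compared with $\|\hat{\mathrm C}-\mathrm C\|$, so arguments based on spectral-norm consistency cannot reach the threshold.

## 4. Conclusion

Null-beamforming needs far fewer responses than its original theory required. For fixed designs, diagonal loading reduces $J\gg n^4\log n$ to $J\gg n^{4\alpha_0+2\alpha_1}$. For Gaussian designs, spectral clipping attains the exact minimax threshold, so there is no first-order computational or adaptation cost when $\log p=o(\min\{n-s,J\})$.

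Our procedures replace the thresholded covariance estimator and the elbow stopping rule of [26], and we make no claim about those two components. The exact constant is proved only for independent Gaussian covariates. We do not determine it for correlated designs or for $J=O(\log p)$.

## Appendix A: Standard inequalities

**(A1) Quadratic forms.** For standard normal $z$ and symmetric $M$, $P(z^TMz-\mathrm{tr}M>q_M(y))\le e^{-y}$ (see [2, Section 2.4]). For independent standardized sub-Gaussian coordinates, the Hanson–Wright inequality gives $|z^TMz-\mathrm{tr}M|\lesssim q_M(y)$ with probability at least $1-2e^{-y}$ [25, Theorem 6.2.1].

**(A2) Nets** [25, Chapters 4 and 7]. The unit ball of a $k$-dimensional normed space has a $1/2$-net of at most $5^k$ points. There is a set of at most $9^k$ unit vectors over which $\max|v^TMv|\ge\|M\|/2$ for every symmetric $k\times k$ matrix $M$. An $a\times b$ standard normal matrix $Z$ has $\mathbb E\|Z\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-y}$, it satisfies $\|Z^TZ-aI\|\lesssim\sqrt{a(b+y)}+b+y$.

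**(A3) Concentration.** Let $f$ be 1-Lipschitz in the Frobenius norm. For standard normal $Z$, $P(|f(Z)-\mathbb Ef|\ge u)\le2e^{-u^2/2}$. The distance from $Z$ to a set of probability at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$ [2]. If $U$ consists of $m$ columns of a Haar matrix in $SO(n)$, then $P(|f(U)-\mathbb Ef|\ge u)\le2e^{-c_0nu^2}$ for an absolute $c_0>0$ [16, Chapter 5].

**(A4) Hypercontractivity** [19, Section 11.1]. If $z,z'$ are jointly normal standard vectors with cross-covariance $\varrho I$, then $P(z\in S,z'\in S)\le P(z\in S)^{2/(1+|\varrho|)}$.

**(A5) Moderate deviations** [21, Chapter VIII]. For $0\le x=o(\sqrt J)$,
$$P\{\pm(\chi_J^2-J)\ge x\sqrt{2J}\}=P\{N(0,1)\ge x\}\exp\{O((1+x^3)/\sqrt J)\}.$$

**(A6) Mixing** [7]. If two variables have strong mixing coefficient $a$ and $q>2$, their covariance is in absolute value at most a constant times $a^{1-2/q}$ times the product of their $L^q$ norms.

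**(A7) Matrix perturbation.** For symmetric $M,M'$, Lidskii's inequality gives $\sum_i|\lambda_i(M)-\lambda_i(M')|\le\|M-M'\|_*$. If $\mathrm{rank}(M-M')\le j$, Weyl's inequality gives $\lambda_{i+j}(M)\le\lambda_i(M')$. By the singular value decomposition, any matrix splits as $\Delta=\Delta_1+\Delta_2$ with
$$\mathrm{rank}\,\Delta_2\le r,\qquad\|\Delta_1\|^2\le\|\Delta\|_F^2/(r+1),\qquad\|\Delta_1\|_F^2+\|\Delta_2\|_F^2=\|\Delta\|_F^2.$$

## Appendix B: Technical details and proofs

### B.1. Fixed designs

*Proof of Theorem 3.1.* By (A6) with $q=2\eta_0$, the average over $j$ of a centred coordinate of $\mathbf y_j$, or of a product of two such coordinates, has variance $O(1/J)$. Hence $\mathbb E\|\hat{\mathrm C}-\mathrm C\|_F\lesssim n/\sqrt J$, and
$$\eta=(\|\Lambda\|+\|\hat{\mathrm C}-\mathrm C\|)/\theta=o_p(1).$$
We work on the event $\eta\le1/2$.

For $\omega\subseteq\nu_0$, write $U^TVU/\theta=I+M+\Delta$, where $M=U^T\mathbf X\Sigma\mathbf X^TU/\theta$ and $\|\Delta\|\le\eta$. The range of $M$ is spanned by $U^T\mathbf X_{\nu_0\setminus\omega}$, whose Gram matrix is a Schur complement of $\mathbf X_{\nu_0}^T\mathbf X_{\nu_0}$. So the non-zero eigenvalues of $M$ are at least $L=c^2n^{1-\alpha_0-\alpha_1}/\theta$.

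Put $u=\tilde{\mathbf x}_k$ and $v=(I+M+\Delta)^{-1}u$. Then
$$\big|\widehat{\mathrm{SNR}}_{k|\omega}-1-v^TMv/\|v\|^2\big|\le\eta.$$
Let a subscript 0 denote projection onto $\ker M$, so that $u_0=v_0+(\Delta v)_0$.

If $k\in\nu_0\setminus\omega$, then $u_0=0$ and $\|v_0\|\le\eta\|v\|$. Thus $v^TMv\ge L(1-\eta^2)\|v\|^2$, which proves (ii).

If $k\notin\nu_0$, then $\|u_0\|\ge b\|u\|$ with $b^2=cn^{-\alpha_0}\le1$, while $\|u_0\|\le\frac32\|v\|$. Therefore $\|Mv\|\le\|u\|+\frac32\|v\|\le3\|v\|/b$, and
$$v^TMv\le\|Mv\|^2/L\le9\|v\|^2/(b^2L)=o(\|v\|^2).$$
This proves (i). By induction, the loaded PVA adds only active covariates and stops exactly at $\nu_0$. □

### B.2. One nulling step under a Gaussian design

In this subsection (C3) holds, and we fix $\bar B$, $\bar E$ and a non-empty $\nu\subseteq\nu_0$. The nulled set is $\omega=\nu_0\setminus\nu$. Put $m_0=n-s$, and let $K\to\infty$ be a deterministic sequence with $8K\le\ell$ and $K^6\ell\le m_0$. Define
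$$d=\lfloor Kt\ell/m\rfloor,\quad r=\lfloor\sqrt K\,t\ell/m\rfloor,\quad \tau=\tau_K(\nu),\quad \zeta=\psi_\infty+\psi/\sqrt{m_0}.$$
Statements are for large $n$. All constants and $o(\cdot)$ terms are uniform in $\nu,\bar B,\bar E$. We often use $t\le m$.

By choosing the basis $U$ at random, we may assume that it is distributed as $m$ columns of a Haar matrix in $SO(n)$. Choose an orthogonal $O$ such that $\tilde B=O^T\bar B_\nu$ has orthogonal rows, with squared lengths $\kappa_1\ge\dots\ge\kappa_t$. Then $\tau=\sum_{i>d}\kappa_i$. The $m\times t$ matrix $G=U^T\mathbf X_\nu O$ is standard normal and independent of $U$, and
$$\sum_{k\in\nu}\tilde{\mathbf x}_k^TF\tilde{\mathbf x}_k=\mathrm{tr}(FGG^T).$$
Let $P_\nu$ project onto the row space of $\tilde B$. Put $a=\|\bar E\|_F^2/n$ and $\mathcal Q(S,R)=SS^T+SR^T+RS^T$. Then
$$W=aI+\mathcal Q(G\tilde B,\,U^T\bar EP_\nu)+U^TAU.\tag{B.1}$$
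A change of rank $k$ in one argument of $\mathcal Q$ changes its value by rank at most $2k$.

We need estimates that survive a union bound over all $\nu$. The next two lemmas obtain them by discarding a few exceptional directions.

**Lemma B.1.** *With probability at least $1-2p^{-2t}$, there are a symmetric matrix $A_1$ and a matrix $E_1$, both functions of $U$, such that*
$$\mathrm{rank}(U^TAU-A_1)\le2r,\qquad \mathrm{rank}(U^T\bar EP_\nu-E_1)\le r,\qquad \|A_1\|+\|E_1\|^2\lesssim m\zeta,$$
$$\|A_1\|_F\le m\psi+O(m\zeta\sqrt\ell),\qquad \|U^TAU-A_1\|_*\lesssim\sqrt K\,t\ell\zeta.$$

*Proof.* For a unit vector $v$, $Uv$ is distributed as $z/\|z\|$ with $z\sim N(0,I_n)$. Also $P(\|z\|^2<e^{-9}n)\le e^{-4n}$. By (A1) with $y=4m$ and (A2), any fixed symmetric $M$ satisfies
$$\|U^TMU\|\lesssim(|\mathrm{tr}M|+\sqrt m\|M\|_F+m\|M\|)/n$$
with probability at least $1-3e^{-m}$. Apply this to $A$, to $A^2$, and to $\bar EP_\nu\bar E^T$, which has rank at most $m$. This gives
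$$\|U^TAU\|\lesssim m\zeta,\qquad \|AU\|\lesssim\sqrt{nm}\,\zeta,\qquad \|U^T\bar EP_\nu\|^2\lesssim m\zeta.\tag{B.2}$$

Since $A$ is traceless, distinct columns $u_1,u_2$ of $U$ satisfy
$$\mathbb E(u_1^TAu_1)^2=\frac{2\|A\|_F^2}{n(n+2)},\qquad \mathbb E(u_1^TAu_2)^2\le\frac{\|A\|_F^2}{n(n-1)}.$$
So $\mathbb E\|U^TAU\|_F^2\le(m+1)^2\psi^2$. By Markov's inequality, $\|U^TAU\|_F\le(m+2)\psi$ with probability at least $1/(m+2)$.

The compact set on which this bound and (B.2) both hold thus has probability at least $1/(2m)\ge1/p$. By (A3), the distance from $U$ to this set has mean $O(\sqrt{\ell/n})$. By (A3) again, with probability at least $1-2p^{-2t}$ we have $U=U_0+\Delta$, where $U_0$ is in the set and $\|\Delta\|_F^2\lesssim t\ell/n$.

Split $\Delta$ as in (A7), so that $\|\Delta_1\|^2\lesssim m/n$. Put
$$U_1=U_0+\Delta_1,\qquad A_1=U_1^TAU_1,\qquad E_1=U_1^T\bar EP_\nu.$$
The rank bounds are immediate. Since $\|A\|+\|\bar EP_\nu\|^2\le n\zeta$, we have $\|AU_1\|\lesssim\sqrt{nm}\,\zeta$ and $\|E_1\|^2\lesssim m\zeta$. The matrix
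$$A_1-U_0^TAU_0=\Delta_1^TAU_0+U_1^TA\Delta_1$$
has spectral norm $O(m\zeta)$ and Frobenius norm $O(\zeta\sqrt{mt\ell})$. As $\psi\le\zeta\sqrt m$, the two bounds on $A_1$ follow. Finally,
$$\|U^TAU-A_1\|_*\le2\|AU_1\|\sqrt r\,\|\Delta\|_F+\|A\|\|\Delta\|_F^2\lesssim\sqrt K\,t\ell\zeta.\qquad\square$$

Let $\mathcal D$ consist of the singletons in $\{1,\dots,t\}$ and the set $D_*=\{1,\dots,\min(t,\lfloor2K^3\ell\rfloor)\}$. Let $\bar N$ be the traceless part of the matrix obtained by capping the eigenvalues of $GG^T$ at $16m$. Thus $\|\bar N\|\le16m$.

**Lemma B.2.** *Fix an $m\times t$ matrix $\Gamma$. With probability at least $1-p^{-2t}$, there is a matrix $G_1$ such that, with $N_1=(G_1G_1^T)^\circ$:*

*(i) $\mathrm{rank}(G-G_1)\le r$ and $\|G_1\|\le4\sqrt m$.*

*(ii) For every $D\in\mathcal D$, the column submatrix $G_{1D}$ satisfies $\|G_{1D}^TG_{1D}-mI\|=o(m)$ and $\|G_{1D}^TN_1G_{1D}-m^2I\|=o(m^2)$.*

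*(iii) $|\mathrm{tr}(\Gamma^TN_1G_1)|\lesssim m\sqrt{t\ell}\,\|\Gamma\|_F$.*

*(iv) $\|GG^T-G_1G_1^T\|_*+\|\bar N-N_1\|_*\lesssim\sqrt K\,t\ell$, and $\|\bar N\|_F=(1+o(1))m\sqrt t$.*

*Proof.* We first show that, with probability tending to one, $\|G\|\le3\sqrt m$ and $G$ itself satisfies (ii) and (iii). The norm bound follows from (A2) and (A3). With $N=(GG^T)^\circ$,
$$G_D^TNG_D=(G_D^TG_D)^2+G_D^TG_{D^c}G_{D^c}^TG_D-m^{-1}\|G\|_F^2\,G_D^TG_D.$$
Apply (A2) with $y=2\ell$ to $G_D$. Then, conditionally on $G_D$, apply it to the coordinates of $G_{D^c}$ in an orthonormal basis of $\mathrm{span}(G_D)$. Since $|D|+\ell=o(m)$, we get $G_D^TG_D=mI+o(m)$, and the middle term is $tmI+o(m^2)$, simultaneously over $\mathcal D$. Also $\|G\|_F^2/m=t+O_p(1)$. The terms $tmI$ cancel, giving (ii).

The law of $NG$ is invariant under permutations and sign changes of rows and columns. Its entries are therefore centred and uncorrelated, with common variance $\mathbb E\|NG\|_F^2/(mt)\lesssim m^2$. Chebyshev's inequality gives (iii).

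By (A3), with probability at least $1-p^{-2t}$ we have $G=G_0+\Delta$, where $G_0$ has the properties just proved and $\|\Delta\|_F^2\le4t\ell$. Split $\Delta$ by (A7) and put $G_1=G_0+\Delta_1$. Since $\|\Delta_1\|^2\le4m/\sqrt K=o(m)$, (i) and (ii) hold. The map $G\mapsto(GG^T)^\circ G$ is $O(m)$-Lipschitz in the Frobenius norm on $\{\|G\|\le4\sqrt m\}$, so (iii) holds too.

For (iv), we have
$$\|GG^T-G_1G_1^T\|_*\le2\|G_1\|\sqrt r\,\|\Delta\|_F+\|\Delta\|_F^2\lesssim\sqrt K\,t\ell.$$
By Lidskii's inequality and (i), capping changes $GG^T$ by no more than this in nuclear norm. This bounds $\|\bar N-N_1\|_*$, and hence $\|\bar N-N_1\|_F^2\lesssim m\sqrt K\,t\ell=o(tm^2)$. Lastly, (ii) for singletons gives $\|N_1\|_F^2=\mathrm{tr}(G_1^TN_1G_1)=(1+o(1))tm^2$. □

Let $B'$ be $\tilde B$ with its first $d$ rows set to zero. Apply Lemma B.2 conditionally on $U$ with $\Gamma=E_1B'^T$, and let $\mathcal E_\nu$ be the event on which both lemmas hold. Then $P(\mathcal E_\nu^c)\le3p^{-2t}$, and the sum of these bounds over all $\nu$ tends to zero.

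Fix $\delta\in(0,1/2)$. Call $\nu$ *visible* if
$$\mathrm{tr}(FGG^T)>(1+\delta)\,t\,q_F(\ell)\quad\text{for some }F\in\mathcal F_\omega.$$
The next lemma reduces visibility to a bound on the single noise term $\xi_\nu=\mathrm{tr}(U^TAU\bar N)$.

**Lemma B.3.** *Suppose that*
$$\tau>0,\qquad t\ell\zeta\le m\tau/K^3.\tag{B.3}$$
*On $\mathcal E_\nu$ we have $\xi_\nu=\mathrm{tr}(A_1^\circ GG^T)+o(m^2\tau)$, and $\nu$ is visible provided that*
$$2(1+\delta)tm\psi\sqrt\ell-\xi_\nu\le(1-\delta)m^2\tau.\tag{B.4}$$

*Proof.* By the nuclear norm bounds in the two lemmas, $\xi_\nu$, $\mathrm{tr}(A_1N_1)$ and $\mathrm{tr}(A_1^\circ GG^T)$ differ by $O(m\sqrt K\,t\ell\zeta)=o(m^2\tau)$. This proves the first claim. For the second, put $\kappa=\kappa_{d+1}>0$ and distinguish two cases.

*Case 1: $t\ell\kappa\le m\tau/K^2$.* Here we use a clipped matrix. Let
$$Q=\mathcal Q(G_1B',E_1)+A_1=G_1B'B'^TG_1^T+G_1\Gamma^T+\Gamma G_1^T+A_1.$$
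We have $\|\Gamma\|^2\lesssim m\zeta\kappa$ and $\|\Gamma\|_F^2\lesssim m\zeta\tau$. Hence
$$\|Q\|\lesssim m(\kappa+\zeta),\qquad Kt\ell\|Q\|=o(m^2\tau).\tag{B.5}$$

By (B.1), $W-aI-Q$ has rank at most $2d+6r\le8d$. Take $j=8d$, which is admissible because $d\le K\ell$. By Weyl's inequality, the clipping interval lies in $[a-\|Q\|,a+\|Q\|]$. Since clipping changes at most $2j$ eigenvalues,
$$W^{[j]}=aI+Q+L,\qquad \mathrm{rank}\,L\le24d,\qquad \|L\|\le2\|Q\|.$$

Put $F=(W^{[j]})^\circ$, so that $\|F\|\le2\|Q\|$. Using Lemma B.2(iv), $\|N_1\|\le16m$ and $dm\le Kt\ell$, we obtain
$$\mathrm{tr}(FGG^T)=\mathrm{tr}(QN_1)+O(Kt\ell\|Q\|).$$
The first term of $Q$ contributes $(1+o(1))m^2\tau$ to $\mathrm{tr}(QN_1)$, by Lemma B.2(ii) for singletons. The cross terms contribute $O(m\sqrt{t\ell m\zeta\tau})=o(m^2\tau)$, by Lemma B.2(iii). Thus
$$\mathrm{tr}(FGG^T)=(1+o(1))m^2\tau+\xi_\nu.$$

On the other hand, $\|B'B'^T\|_F^2\le\kappa\tau$, so
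$$\|F\|_F\le\|Q\|_F+\|L\|_F\le m\psi+O\Big(m\zeta\sqrt\ell+m\sqrt{(\kappa+\zeta)\tau}+\sqrt{K\ell}\,\|Q\|\Big).$$
Multiplied by $t\sqrt\ell$, each remainder is $o(m^2\tau)$. This follows from (B.3), (B.5) and $t^2\ell(\kappa+\zeta)\le2m^2\tau/K^2$. Therefore
$$t\,q_F(\ell)\le2tm\psi\sqrt\ell+o(m^2\tau),$$
and (B.4) implies visibility.

*Case 2: $t\ell\kappa>m\tau/K^2$.* Here we use a projection. By (B.3), $\zeta\le\kappa/K$. At most $d+K\tau/\kappa\le2K^3\ell$ of the $\kappa_i$ exceed $\kappa/K$, so their indices lie in $D_*$. These include $1,\dots,h$, where $h=d+1$. Note that $r=o(h)$ and $t\ell<hm/K$.

Write $G_1\tilde B=S+S'$ with $S=G_{1D_*}\tilde B_{D_*}$. Then $SS'^T=0$ and $\|S'\|^2\le16m\kappa/K$. It follows that
$$W_1:=\mathcal Q(G_1\tilde B,E_1)+A_1=(S+E_1)(S+E_1)^T+Q',\qquad \|Q'\|+\|E_1\|^2=o(m\kappa).$$
By Lemma B.2(ii), the $h$th singular value of $S$ is at least $(1-o(1))\sqrt{m\kappa}$, so $\lambda_h(W_1)\ge m\kappa/2$. By (B.1), $W-aI-W_1$ has rank at most $6r$. Hence $\lambda_{h-6r}(W-aI)\ge m\kappa/2$.

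Let $\mathcal V$ be spanned by the leading $h-6r$ eigenvectors of $W$, and put
$$\mathcal V_0=(W-aI)\big(\mathcal V\cap\ker(W-aI-W_1)\big).$$
This subspace of $\mathcal V$ has dimension at least $h-12r$. A unit vector $v\in\mathcal V_0$ has the form $v=W_1v'$ with $\|v'\|\le2/(m\kappa)$. For $z=(S+E_1)^Tv'$,
$$\|z\|^2=v'^Tv-v'^TQ'v'\le3/(m\kappa).$$
So $v=Sz+E_1z+Q'v'$ lies within $o(1)$ of $\mathrm{span}(G_{1D_*})$. Lemma B.2(ii) now gives $v^TN_1v=(1+o(1))m$.

Extend an orthonormal basis of $\mathcal V_0$ to the range of $\Pi^{[d]}$. As $\|N_1\|\le16m$ and $r=o(h)$, we get $\mathrm{tr}(\Pi^{[d]}N_1)\ge(1-o(1))hm$. For $F=(\Pi^{[d]})^\circ$ we have $\|F\|\le1$ and $\|F\|_F\le\sqrt h$. By Lemma B.2(iv),
$$\mathrm{tr}(FGG^T)\ge(1-o(1))hm,\qquad t\,q_F(\ell)\le2t\sqrt{h\ell}+2t\ell\le4hm/\sqrt K.$$
Thus $\nu$ is visible. □

### B.3. Selection consistency

*Proof of Theorem 3.2.* We use a comparison familiar from matching pursuit [24]. The *restricted run* is the algorithm with every $\mathcal A_\omega(y)$ replaced by $\mathcal A_\omega(y)\cap\nu_0$. It depends only on $(\mathbf X_{\nu_0},B,E)$ and has at most $n$ iterations. Given these variables, $\tilde{\mathbf x}_k$ is standard normal at each iteration for every $k\notin\nu_0$. By (A1), the probability that some inspected set $\mathcal A_\omega(y)$ contains a non-active covariate is at most
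$$n_Fp\Big(ne^{-y_0}+\sum_{i\ge1}e^{-y_i}\Big)=\alpha.$$
Otherwise the actual and restricted runs coincide. This proves (i).

For (ii), condition on a pair $(B,E)$ for which (3.1) holds whenever $t>t_0$. Take
$$K=\min\big\{\ell/8,\ (K_0^{-1}+\sqrt{\ell/m_0})^{-1/3}\big\}.\tag{B.6}$$
This sequence meets the requirements of Section B.2, and $\tau=\tau_K(\nu)\ge\tau_{K_0}(\nu)$. Condition (3.1) implies $m\tau/t>\psi\sqrt\ell+K_0\psi_\infty\ell$, which in turn implies (B.3). Choose $\delta$ with $2(1+\delta)<(1-2\delta)(2+\epsilon)$.

Given $U$, apply (A1) to $-I_t\otimes A_1^\circ$ with $y=t\log(s\ell)$. By Lemmas B.1 and B.3, on $\mathcal E_\nu$ and outside an event of probability $(s\ell)^{-t}$,
$$-\xi_\nu\le2tm\psi\sqrt{\log(s\ell)}+o(m^2\tau)=2tm\psi\sqrt{\log s}+o(m^2\tau).$$
With (3.1), this gives (B.4). Since $\sum_{t\ge1}\binom st(s\ell)^{-t}\le e^{1/\ell}-1$, all $\nu$ with $t>t_0$ are visible with probability tending to one.

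It remains to show that the restricted run cannot stop while all its remaining sets $\nu=\nu_0\setminus\omega$ have been visible. We have $y_0\le3\ell$, and $y_i\le(1+\delta/2)\ell$ for $1\le i\le\ell^2$. Also $q_F(y)\le(y/\ell)q_F(\ell)$ for $y\ge\ell$.

Let $F$ witness the visibility of $\nu$, and suppose that $i\le\ell^2$ and nothing is added at level $y_0$. Then all $F$-scores in $\nu$ are at most $3q_F(\ell)$, while their average exceeds $(1+\delta)q_F(\ell)$. At least a fraction $\delta/6$ of them must exceed $(1+\delta/2)q_F(\ell)$, and these covariates are added at level $y_i$. Each increase of $i$ therefore shrinks $|\nu|$ by a factor of at most $1-\delta/6$. By induction, $i\le2+6\delta^{-1}\log s\le\ell^2$ throughout. So the run continues until $|\nu|\le t_0$. □

**Lemma B.4.** *Assume (C3), (C4) and $\lambda_{\min}(\Sigma_0)\ge\gamma>0$. Put $K_0=(\min\{m_0,J\}/\ell)^{1/4}$. Then, uniformly in $\nu$, $\mu$ and $\Sigma$,*
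$$\tau_{K_0}(\nu)\ge(1-o_p(1))\gamma tJ,\qquad \psi\le(1+o_p(1))\sigma^2\|\Psi\|_F,\qquad K_0\psi_\infty\ell=o_p(\sigma^2\sqrt{J\ell}).$$

*Proof.* Write $\bar B_\nu=\Sigma_{\nu\nu}^{1/2}Z_\nu$, where $Z_\nu=O_\nu Z\Phi^{1/2}H$ and $O_\nu$ has orthonormal rows. Then $\lambda_i(\bar B_\nu\bar B_\nu^T)\ge\gamma\lambda_i(Z_\nu Z_\nu^T)$. Since $\mathrm{tr}(\Phi H)=J-O(1)$, (A1) gives $\|Z_\nu\|_F^2=(1+o(1))tJ$ outside an event of probability $2p^{-2t}$.

Let $d_0=\lfloor K_0t\ell/m\rfloor$, which is both $o(t)$ and $o(J)$. The sum of the $d_0$ largest eigenvalues of $Z_\nu Z_\nu^T$ is the supremum of $\|R^TZ_\nu\|_F^2$ over $t\times d_0$ matrices with $\|R\|\le1$. It is at most four times the maximum over a $1/2$-net of size $5^{td_0}$. By (A1) with $y=2td_0+2t\ell$, it is $O(d_0J+td_0+t\ell)=o(tJ)$ outside an event of probability $2p^{-2t}$. A union bound over $\nu$ proves the first claim.

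Put $\Psi_c=\Psi^{1/2}H\Psi^{1/2}$ and $M=Z'\Psi_cZ'^T-\mathrm{tr}(\Psi_c)I$, so that $A=\sigma^2M^\circ$. Off-diagonal entries of $M$ have second moment $\|\Psi_c\|_F^2\le\|\Psi\|_F^2$. By (A1), all entries have fourth moment $O(\|\Psi\|_F^4)$. Entries with disjoint index pairs are independent. Hence $\|M\|_F^2$ has mean at most $(n^2+O(n))\|\Psi\|_F^2$ and variance $O(n^3\|\Psi\|_F^4)$. This proves the second claim.

Finally, (A1) and (A2) give $\|M\|=O_p(\sqrt{nJ}+n)$. As $P_0$ is independent of $E$ and has rank below $n$, they also give $\|\bar EP_0\|^2=O_p(\sigma^2n)$. Thus $\psi_\infty\ell=O_p(\sigma^2\sqrt{J\ell}/K_0^2)$. □

*Proof of Corollary 3.1.* Since $m\ge n-s$ and $\|\Psi\|_F\ge\sqrt J$, Lemma B.4 gives (3.1) for all $\nu$, with $\epsilon/2$ in place of $\epsilon$. Apply Theorem 3.2 with $t_0=0$. □

*Proof of Theorem 3.3(i).* As in Theorem 3.2(i), both passes coincide with their restricted versions with probability at least $1-2/\ell$. We analyse the restricted versions.

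In the first pass, $J_1/\ell\to\infty$ and $J_1\ge J/\ell$. By Lemma B.4, with probability tending to one, all $\nu$ with $t>\ell m_0$ satisfy
$$\frac mt\tau_{K_0}(\nu)\ge\tfrac12\ell m_0\gamma J_1\ge\sqrt\ell\cdot\sigma^2\sqrt{J_1\ell}.$$
The right side of (3.1) is only $O_p(\sigma^2\sqrt{J_1\ell})$. By the proof of Theorem 3.2(ii), the set $\nu_1$ of active covariates left by this pass satisfies $|\nu_1|\le\min\{s,\ell m_0\}\le\ell s_*$ with probability tending to one.

From now on all quantities refer to the second block, which has $(1-o(1))J$ responses. Take $K_0$ from Lemma B.4 and $K$ from (B.6). With probability tending to one, $\psi\le(1+o(1))\sigma^2\sqrt J$, and every non-empty $\nu\subseteq\nu_0$ satisfies (B.3) and
$$m\tau/t\ge(2+\epsilon)\sigma^2\sqrt J\big(\sqrt{\log s_*}+\sqrt\ell\big).\tag{B.7}$$
With probability tending to one, all the events $\mathcal E_\nu$ also hold.

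We now bound $\xi_\nu$ using the randomness of the noise. We have $\xi_\nu=\mathrm{tr}(\bar E\bar E^TU\bar NU^T)$, where $U\bar NU^T$ is traceless and depends only on $\mathbf X$. Condition on $\mathbf X$ and the first block. This fixes $\nu_1$ and leaves the second-block errors Gaussian. By (A1) with $y=t\log(s_*\ell^2)$,
$$-\xi_\nu\le2\sigma^2\sqrt{Jy}\,\|\bar N\|_F+32\sigma^2my$$
except with probability $(s_*\ell^2)^{-t}$. When $|\nu_1|\le\ell s_*$, these probabilities sum over non-empty $\nu\subseteq\nu_1$ to at most $e^{1/\ell}-1$.

By Lemma B.2(iv), (B.7) and $\ell=o(J)$, the bound becomes
$$-\xi_\nu\le2tm\sigma^2\sqrt{J\log s_*}+o(m^2\tau).$$
With $\delta$ as before, (B.7) now implies (B.4). So every non-empty subset of $\nu_1$ is visible. The final argument in the proof of Theorem 3.2 shows that the second pass selects all of $\nu_1$. All bounds are uniform over $\Theta(s,\gamma)$. □

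### B.4. The lower bound

**Lemma B.5.** *Let $Z$ be an $m\times J$ standard normal matrix, with $\ell=o(J)$. Let $u_1,\dots,u_q$, $1\le q\le p$, be unit vectors with $|u_i^Tu_k|\le\varrho=o(1)$ for $i\ne k$. For either sign,*
$$\max_i\pm(\|Z^Tu_i\|^2-J)\ge2\sqrt{J\log q}-o_p(\sqrt{J\ell}).$$

*Proof.* Put $f_i=\pm(\|Z^Tu_i\|-\sqrt J)$ and $f=\max_if_i$. By (A5), the events $\{f_i\ge\sqrt{\log q}\}$ have common probability $\pi=q^{-1}e^{o(\ell)}$. By (A4) and the second moment inequality,
$$P(f\ge\sqrt{\log q})\ge\frac{(q\pi)^2}{q\pi+q^2\pi^{2/(1+\varrho)}}\ge e^{-o(\ell)}.$$
Since $f$ is 1-Lipschitz, (A3) forces $\mathbb Ef\ge\sqrt{\log q}-o(\sqrt\ell)$. By (A3) again, $f\ge\sqrt{\log q}-o_p(\sqrt\ell)$. Squaring the resulting bound on $\|Z^Tu_i\|$ and using $\ell=o(\sqrt{J\ell})$ completes the proof. □

*Proof of Theorem 3.3(ii).* The classes grow as $\gamma$ decreases, so we may take $\gamma=(1-\epsilon)\gamma^*$. We also take $\sigma=1$ and $\mu=0$. Let $t=\lceil s_*/\ell\rceil$ and $m=n-s+t=(1+o(1))(n-s)$. Fix a set $\omega$ of size $s-t$, and draw $\nu$ uniformly among the $t$-subsets of its complement. Let the effects be independent, with variance $L\ge\gamma$ on $\omega$ and $\gamma$ on $\nu$.

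We first remove the strong covariates. Given $\mathbf X$, the data are equivalent to $U^T\mathbf Y$ together with
$$\mathbf X_\omega^+\mathbf Y=B_\omega+\mathbf X_\omega^+(\mathbf X_\nu B_\nu+E),$$
where $^+$ denotes the pseudoinverse. Let $L\to\infty$ with $n,p,J$ fixed. The total variation distance between a $N(0,LI)$ law and any fixed translate tends to zero. By dominated convergence, replacing $\mathbf X_\omega^+\mathbf Y$ by the independent matrix $B_\omega$ changes the joint law with $(\mathbf X,\nu,U^T\mathbf Y)$ by a vanishing amount. The worst-case success probability of any selector is therefore at most the Bayes success probability based on $(\mathbf X,U^T\mathbf Y)$. The Bayes rule maximizes the likelihood, so it suffices to show that some other set has larger likelihood than $\nu$, with probability tending to one.

Given $\mathbf X$ and $\nu$, we have $U^T\mathbf Y=\mathrm C_\nu^{1/2}Z$, where $Z$ is standard normal and $\mathrm C_\nu=I+\gamma\sum_{k\in\nu}\tilde{\mathbf x}_k\tilde{\mathbf x}_k^T$. Put $u_k=\tilde{\mathbf x}_k/\|\tilde{\mathbf x}_k\|$ and $\rho=m\gamma$. Then $\rho$ is of order $\sqrt{\ell/J}=o(1)$. Since $\ell=o(m)$, (A2) shows that with probability tending to one, uniformly over distinct $k,l\notin\omega$,
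$$\|\tilde{\mathbf x}_k\|^2=(1+o(1))m,\qquad u_k^Tu_l=o(1),\qquad \|\mathrm C_\nu-I\|=O(\rho).$$
Condition on such a design.

Let $\nu'$ be obtained by exchanging $k\in\nu$ for $l\notin\omega\cup\nu$. The matrix $Q=I-\mathrm C_\nu^{1/2}\mathrm C_{\nu'}^{-1}\mathrm C_\nu^{1/2}$ has rank at most two, and
$$Q=\rho(u_lu_l^T-u_ku_k^T)+R_{kl},\qquad \mathrm{rank}\,R_{kl}\le4,\qquad \|R_{kl}\|=o(\rho).$$
The log-likelihood ratio of $\nu'$ to $\nu$ is
$$\tfrac12\mathrm{tr}\{Q(ZZ^T-JI)\}+\tfrac J2\{\mathrm{tr}\,Q+\log\det(I-Q)\}.$$
The second term is $-(1+o(1))J\rho^2/2$. By (A1) with $y=3\ell$ and a union bound, $R_{kl}$ contributes $o_p(\rho\sqrt{J\ell})$ to the first term, uniformly in $k,l$. So the ratio equals
$$\frac\rho2\Big\{\|Z^Tu_l\|^2-\|Z^Tu_k\|^2-J\rho+o_p(\sqrt{J\ell})\Big\}.$$

Apply Lemma B.5 with the plus sign to the $p-s$ choices of $l$, and with the minus sign to the $t$ choices of $k$. We have $\log(p-s)=\ell+O(1)$ and $\sqrt{\log t}=\sqrt{\log s_*}+o(\sqrt\ell)$. The maximum of the expression in braces is thus at least
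$$2\epsilon\sqrt J\big(\sqrt{\log s_*}+\sqrt\ell\big)-o_p(\sqrt{J\ell}).$$
This is positive with probability tending to one. □
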